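\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{sigmodel}{Signal Model}
\newcommand{\xhat}{\hat{x}}
\newcommand{\Nhat}{\hat{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\as}{a^{\mathrm{s}}}
\newcommand{\af}{a^{\mathrm{f}}}
\newcommand{\hold}{{\mathrm{hold}}}
\newcommand{\strt}{{\mathrm{start}}}
\newcommand{\Tadd}{{T_{\mathrm{add}}}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Deciding the Stability (over time) of Modified-CS is PSPACE-Complete}
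\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask whether the ``stability'' of modified-CS has a necessary and sufficient condition comparable to the null space property of static compressive sensing. Stability requires that the number of errors in the support estimate never exceed a given bound while the signal support changes slowly. We show that deciding it is coNP-complete when no error is allowed and there is no noise, and that it becomes PSPACE-complete as soon as one error is allowed. It is PSPACE-hard even to tell a matrix for which at most one coefficient is ever missed from a matrix for which the entire support can be lost forever. So there is no condition of null space type unless the polynomial hierarchy collapses. We also construct, with no complexity assumption, matrices for which every signal sequence is tracked for an exponentially long time and a random sequence is nevertheless lost with probability one. All results also hold for modified-CS with add-LS-del.
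\end{abstract}

\section{Introduction}
In this work, we determine how hard it is to decide whether modified-CS \cite{modcs} is ``stable'' with a given measurement matrix. Modified-CS reconstructs a sequence of sparse signals one frame at a time. It minimizes the $\ell_1$ norm outside the previous support estimate, thresholds the result, and passes the new support estimate to the next frame. Because of this feedback, an error in one frame can cause more errors in the next. The algorithm is called stable if the number of support errors stays below a small time-invariant bound.

Vaswani \cite{source} proved stability for a signal model with support size $S_0$ and with $S_a$ additions and removals at every time. If the restricted isometry constant satisfies $\delta_{S_0+3S_a}<(\sqrt2-1)/2$, the threshold is suitably set, and new coefficients grow fast enough, then there are no extras and at most $2S_a$ misses. The same paper treats a variant, modified-CS with add-LS-del, and the earlier algorithm LS-CS \cite{lscs}. These results were extended in \cite{long,zhan} and are surveyed in \cite{review}. All of them give sufficient conditions only. For a single noise-free frame, in contrast, exact conditions are known. The null space property characterizes uniform recovery by simple compressive sensing (CS) \cite{book}, and Mansour and Saab \cite{mansour} found its counterpart for recovery with a support estimate. {\em Is there an exact condition of this kind for stability over time?} To our knowledge this question has not been asked before. We show that the answer is no, unless the polynomial hierarchy collapses.

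The closest earlier results concern static conditions. Tillmann and Pfetsch \cite{tillmann} showed that restricted isometry constants and null space constants are NP-hard to compute, and Bandeira et al.\ \cite{bandeira} showed independently that certifying restricted isometry is NP-hard. Hard as they are, these conditions lie in coNP, since a single vector witnesses their failure. Stability questions for other switched systems were proved hard in \cite{blondel}. Predicting the path of certain iterative algorithms, such as simplex variants \cite{adler} and $k$-means \cite{kmeans}, is PSPACE-complete. In those proofs a computation is stored in the algorithm's iterates. That is impossible here, because until modified-CS fails its support estimate will differ from the truth by only one bit. Our hardness comes instead from slow support change itself. We reduce from the connectivity problem for Boolean formulas of Gopalan et al.\ \cite{gkmp}, using the standard encoding of assignments as small hitting sets (see \cite{ito} for related reconfiguration problems). We also use two familiar tools of CS: the view of $\ell_1$ minimization as $\ell_1$ regression over the null space, and dual certificates \cite{candestao}.

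The problem is defined in Sec.~\ref{notn} and the results are summarized in Sec.~\ref{overview}. Sec.~\ref{model} recalls the signal model. In Sec.~\ref{construction} we build a measurement matrix from a Boolean formula, and in Sec.~\ref{stab} we find exactly when both algorithms are stable with it. The complexity results follow in Sec.~\ref{complexity}, and Sec.~\ref{concl} concludes. The longer proofs are in the Appendix.

\subsection{Notation and Problem Definition}
\label{notn}
We follow the notation of \cite{source}. Thus $v_T$ is the restriction of a vector $v$ to a set $T$, $\|v\|$ is its $\ell_2$ norm, and $G^\dag$ is the pseudo-inverse of a matrix $G$. We write $\one_T$ for the indicator vector of $T$, and $v(T):=\sum_{i\in T}v_i$. The measurements are
\[
y_t=Ax_t+w_t,\qquad \|w_t\|\le\eps,
\]
where $A$ is $n\times m$ with $n<m$ and $x_t$ has support $N_t$. The support estimate is $\Nhat_t$. Elements of $N_t\setminus\Nhat_t$ are {\em misses} and elements of $\Nhat_t\setminus N_t$ are {\em extras}. We grant the algorithms a perfect start, $\Nhat_0=N_0$.

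At each $t>0$, both algorithms set $T=\Nhat_{t-1}$ and compute a solution $\xhat$ of
\begin{equation}
\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad\|y_t-A\beta\|\le\eps .
\label{modcs}
\end{equation}
They differ in how they estimate the support \cite[Algorithms 1 and 2]{source}.
\begin{enumerate}
\item {\em Modified-CS} sets $\Nhat_t=\{i:|\xhat_i|>\alpha\}$.
\item {\em Modified-CS with add-LS-del} sets $\Tadd=T\cup\{i:|\xhat_i|>\alpha_{add}\}$ and computes the least squares (LS) estimate $A_{\Tadd}^\dag y_t$. It keeps in $\Nhat_t$ the elements of $\Tadd$ at which this estimate exceeds $\alpha_{del}$ in magnitude.
\end{enumerate}

\begin{definition}[$B$-stability]
An {\em instance} consists of a rational matrix $A$, a rational noise bound $\eps$, rational thresholds, and a support size $S_0$. It is {\em $B$-stable} for one of the algorithms if the total number of misses and extras is at most $B$ at all times, for every sequence that satisfies Signal Model~\ref{sm} below, every noise sequence, and every choice among the solutions of (\ref{modcs}).
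\end{definition}

\subsection{Overview of Results}
\label{overview}
Fix any support change size $S_a\ge1$ and any number $d\ge1$ of magnitude levels. For both algorithms we show the following.
\begin{enumerate}
\item Without noise, deciding $0$-stability is coNP-complete. With or without noise, deciding $B$-stability is PSPACE-complete for every bound $1\le B<S_0$. This includes the bound $2S_a$ of \cite{source}.
\item The hard instances are of two kinds. In the first there is never an extra and never more than one miss. In the second the support estimate can become empty and stay empty. Under the random signal model simulated in \cite{source}, it becomes empty with probability one.
\item There are instances of the second kind in which no sequence causes two simultaneous errors before time $2^{\Omega(S_0)}$, although $m$ is polynomial in $S_0$.
\end{enumerate}
The matrices in items 2 and 3 are good static CS matrices. With each of them, simple CS recovers all vectors that have at most $S_0/3$ nonzero entries.

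\section{Signal model and ramp sequences}
\label{model}
We use the model of \cite{source}, scaled so that the rate of increase is $r=1$.

\begin{sigmodel}[\cite{source}]
\label{sm}
The vector $x_0$ has $2S_a$ entries of each magnitude $1,\dots,d-1$ and $S_0-(2d-2)S_a$ entries of magnitude $d$. Its other entries are zero. At each $t>0$ and for each $j=1,\dots,d$, exactly $S_a$ magnitudes go up from $j-1$ to $j$ and exactly $S_a$ go down from $j$ to $j-1$. No other magnitude changes.
\end{sigmodel}

Write $\Aset_t:=N_t\setminus N_{t-1}$. When proving stability we use only that $|N_t|=S_0$, that $|\Aset_t|=S_a$, and that nonzero magnitudes lie in $[1,d]$. When proving instability we use only the following special sequences, which are those produced by the generative model in \cite[Appendix A]{source}.

\begin{definition}[ramp sequences]
In a {\em ramp sequence}, each magnitude $1,\dots,d-1$ is held by $S_a$ {\em rising} and $S_a$ {\em falling} entries. Entries of magnitude $d$ are called {\em constant}. At each $t>0$ one {\em adds} $S_a$ indices from $N_{t-1}^c$, with any signs, and {\em retires} $S_a$ entries that were constant at $t-1$. Starting at time $t$, an added entry rises by one per step until its magnitude is $d$, and a retired entry falls by one per step until it is zero. Signs do not change. In the {\em random ramp model} all these choices are uniformly random.
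\end{definition}

\section{A measurement matrix that encodes a formula}
\label{construction}
The {\em solution graph} of a Boolean formula has the satisfying assignments (solutions) as vertices. Two solutions are adjacent if they differ in one variable. We need the following result.

\begin{proposition}[{\cite[Theorem 2.9 and Sec.~3.3]{gkmp}}]
\label{prop_gkmp}
Deciding whether two given solutions of a 3-CNF formula are connected in its solution graph is PSPACE-complete. Also, there are 3-CNF formulas in $k$ variables, for arbitrarily large $k$, with two solutions whose distance is finite and at least $2^{\Omega(k)}$.
\end{proposition}

Fix a 3-CNF formula in $k\ge4$ variables and two distinct solutions $\as,\af$. Let $\ell\in\{1,2,\dots,\infty\}$ be their distance. For every variable $X$, append the clause $X\vee\bar X$. This does not change the solutions. Set
\[
L:=(2d+5)S_a,\qquad S_0:=(k+1)L+2dS_a .
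\]

The idea is as follows. One special index $o$ can be missed, and the null space of $A$ has three kinds of directions. A {\em start} direction hides $o$ if the support encodes $\as$. The {\em hold} directions keep $o$ hidden, provided that it was already hidden and that the support still encodes a solution. The {\em pulse} directions hide every new coefficient, but they can first act only when $o$ is hidden and the support encodes $\af$. Since the support changes slowly, it can get there only by walking through the solution graph.

\subsection{Indices and null space directions}
The set of {\em core} indices is $K:=\{o\}\cup V\cup W$. The set $V$ is the disjoint union of $2k$ {\em classes} of size $L$, one for each literal. The set $W$ is a copy of the integers modulo $2S_0S_a$. For an assignment $a$, let $\lit(a)$ be its $k$ true literals and let $C(a)\subseteq V$ be the union of their classes.

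A {\em transversal} is a set obtained by choosing a clause and one index from the class of each of its literals. Let $\Eset$ consist of the triples $(\{v\},0,1)$ for $v\in V$ and the triples $(E,1,3)$ for all transversals $E$. For $\lambda\in\mathbb{R}$ and $u\in\mathbb{R}^V$ define
\[
\viol(\lambda,u):=\sum_{(E,b,b')\in\Eset}\mathrm{dist}\big(u(E),\ \lambda\cdot[b,b']\big).
\]
Observe that $\viol(1,\one_Y)=0$ if $C(a)\subseteq Y\subseteq V$ for some solution $a$.

For $j\ge1$, define $g_j\in\mathbb{R}^K$ as follows. Its entry at $o$ is $d$. For $1\le i\le\min(jS_a,S_0-1)$, its entry at the element $jS_a+1-i$ of $W$ is
\begin{equation}
\min\big\{d,\ \lceil i/S_a\rceil,\ \lceil (S_0-i)/S_a\rceil\big\}.
\label{pulse}
\end{equation}
Its other entries are zero. So $g_j$ is a trapezoidal pulse that enters $W$ and then travels around it. Let $P_j$ be its support. Fix an order on $C(\af)$, and let $C_j$ be what remains of $C(\af)$ after its first $jS_a$ elements are removed. For $j\ge j_0:=\lceil(S_0-1)/S_a\rceil$, the set $C_j$ is empty and $g_j$ has period $2S_0$ in $j$. We therefore keep only $1\le j\le j_1:=j_0+2S_0-1$ and reduce larger $j$ by periodicity. The sets $P_1,\dots,P_{j_1}$ are distinct.

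Let $Q:=d(|K|+|\Eset|)$ and $R:=100Q$, so that $dS_0\le Q/2$ and $|V|<Q$. We use the scales
\[
\kappa:=R^{-1},\quad\zeta:=R^{-2},\quad\rho:=R^{-4},\quad\eta:=R^{-8},\quad\xi:=R^{-10},
\]
and the constants
\[
c:=1+\eta(S_a-\tfrac12),\qquad \gamma_j:=\|g_j\|_1-\rho|P_j|\in[d,Q].
\]
The null space will be parametrized by $z=(\mu,\lambda,u,\nu_1,\dots,\nu_{j_1})$, where $u\in\mathbb{R}^V$ and the rest are scalars. We split $z$ into {\em parts}. Each part $\omega$ has a vector $h_\omega\in\mathbb{R}^K$ and a cost $\phi_\omega$:
\[
\begin{array}{lll}
\text{start:}\quad & h_\strt=\mu(\one_{\{o\}}+\eta\one_{C(\as)}),\qquad & \phi_\strt=(1-\eta/2)|\mu|,\\[2pt]
\text{hold:} & h_\hold=\lambda\one_{\{o\}}+\eta u, & \phi_\hold=c|\lambda|+2\kappa\,\viol(\lambda,u),\\[2pt]
\text{pulse $j$:} & h_{(j)}=\nu_j(g_j+\zeta\one_{C_j}), & \phi_{(j)}=\gamma_j|\nu_j|.
\end{array}
\]
Let $h=Hz:=\sum_\omega h_\omega$ and $\phi(z):=\sum_\omega\phi_\omega$. Since $|u_v|\le|\lambda|+\viol\le(R/2)\phi_\hold$, every part satisfies
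\begin{equation}
\|h_\omega\|_\infty\le2\phi_\omega,\qquad\|(h_\omega)_V\|_\infty\le\zeta\phi_\omega .
\label{basic}
\end{equation}

\subsection{The matrix}
We have $2\,\mathrm{dist}(y,\lambda\cdot[b,b'])=|y-b\lambda|+|y-b'\lambda|-(b'-b)|\lambda|$, and $c>2\kappa|\Eset|$. Hence $\phi$ is a sum of absolute values of linear forms, i.e.\ $\phi(z)=\|Gz\|_1$ for a rational matrix $G$, of size $q\times p$ say. Because $\phi$ vanishes only at zero, $G$ has rank $p$. Let $G^\perp$ be a rational $(q-p)\times q$ matrix whose null space is the range of $G$.

To make (\ref{modcs}) pay the cost $\phi$, we spread each entry of $Gz$ over far more indices than a signal can occupy. Add $q$ groups of $D:=R^{13}$ {\em ballast} indices, so that $m=|K|+qD$. For $e\in\mathbb{R}^m$, let $\sigma(e)\in\mathbb{R}^q$ list the sums of $e$ over the groups, and let $\nabla e$ list the differences of consecutive entries within each group. Define $A$ by
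\begin{equation}
Ae:=\Big(\Lambda\big(e_K-HG^\dag\sigma(e)\big),\ \ \Lambda G^\perp\sigma(e),\ \ \Lambda^2\nabla e\Big).
\label{defA}
\end{equation}
To choose $\Lambda$, let $\bar A$ be this matrix with $\Lambda=1$. Let $\Gamma\ge1$ be the sum of the absolute values of all entries of $\bar A^\dag$ and $HG^\dag$, rounded up, and set $\Lambda:=\Gamma D^3$.

The matrix $A$ has $n=m-p$ rows and is computable in polynomial time. Its null space consists of the vectors $\Psi z$, where $\Psi z$ equals $Hz$ on $K$ and equals $(Gz)_i/D$ throughout the $i$th ballast group. From now on $\alpha=\alpha_{add}=\alpha_{del}=1/2$ and $0\le\eps\le1$.

\subsection{One step of the algorithms}
In statements about a single frame we drop the subscript $t$. Call $(x,T)$ {\em admissible} if $x$ has at most $S_0$ nonzero entries, all with magnitudes in $[1,d]$, and $T$ contains at most $S_0$ ballast indices. Lemmas \ref{lem_red}--\ref{lem_pulse} refer to an admissible pair. The first two reduce both algorithms to the approximate minimization of
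\[
J(z):=\phi(z)+\sum_{i\in K\setminus T}|x_i-h_i| .
\]

\begin{lemma}[reduced program]
\label{lem_red}
Problem (\ref{modcs}) has a solution. For every solution $\xhat$ there is a $z$ with $J(z)\le\min J+\xi$ and $\phi(z)\le Q$, such that $|\xhat_i-(x_i-h_i)|\le\xi$ on $K$ and $|\xhat_i-x_i|\le\xi$ on the ballast.
\end{lemma}

\begin{lemma}[support estimation]
\label{lem_supp}
The following hold for both algorithms.
\begin{enumerate}
\item If $|\xhat_i-x_i|<1/2$, then $i\in\Nhat$ if and only if $i\in N$. This applies to every ballast index and every $i\in V$.
\item If $i\notin T$ and $|\xhat_i|<1/2$, then $i\notin\Nhat$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app_red}. By the first claim of Lemma~\ref{lem_supp} and induction, $(x_t,\Nhat_{t-1})$ is admissible at every $t>0$, even after the track has been lost. From here on the two algorithms need not be distinguished.

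\section{Stability of modified-CS with this matrix}
\label{stab}
We first find out which parts can lower $J$. Let
\[
\Delta:=N\setminus T,\qquad Z:=V\setminus(T\cup N),\qquad f:=|\Delta\cap V|,
\]
and let $\pi$ be the largest number of pairwise disjoint transversals contained in $Z$.

\begin{definition}[enabled parts]
The start part is {\em enabled} if $o\in\Delta$ and $|C(\as)\cap Z|\le f$. The hold part is enabled if $o\in\Delta$ and $f-\pi\ge S_a$. Pulse $j$ is enabled if $P_j\subseteq\Delta$ and $|C_j\cap Z|\le f$.
\end{definition}

For any $s\in[-1,1]^K$ that vanishes on $T\cap K$, put $\loss_\omega:=\phi_\omega-\langle s,h_\omega\rangle$. Then
\begin{equation}
J(z)=\langle s,x_K\rangle+\sum_\omega\loss_\omega+\sum_{i\in K\setminus T}\big(|x_i-h_i|-s_i(x_i-h_i)\big),
\label{dual}
\end{equation}
and every term of the last sum is nonnegative. The {\em standard} choice is $s_i=\mathrm{sgn}(x_i)$ on $K\cap\Delta$, $s_i=-s_o$ on $Z$, and $s_i=0$ elsewhere. It satisfies $\langle s,x_K\rangle=J(0)$.

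\begin{lemma}[loss bounds]
\label{lem_loss}
For the standard $s$ and every $z$,
\begin{enumerate}
\item the start and hold parts satisfy $\loss_\omega\ge-\eta R\,\phi_\omega$;
\item each of these two, if it is not enabled, satisfies $\loss_\omega\ge(\eta/4)\phi_\omega$;
\item a pulse that is not enabled satisfies $\loss_\omega\ge R^{-3}\phi_\omega$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app_loss}. In the next three lemmas, $z$ is the vector given by Lemma~\ref{lem_red}.

\begin{lemma}[Detection condition]
\label{lem_det}
If no pulse is enabled, then $\Nhat$ and $N$ agree except possibly at $o$. If no part is enabled, and in particular if $o\notin\Delta$, then $\Nhat=N$.
\end{lemma}

{\em Proof: } Since $J(z)\le J(0)+\xi$, equation (\ref{dual}) gives $\sum_\omega\loss_\omega\le\xi$. If no pulse is enabled, Lemma~\ref{lem_loss} gives $R^{-3}\sum_j\phi_{(j)}\le\xi+\eta RQ\le R^{-6}$. Only the pulses contribute to $h_W$, so $\|h_W\|_\infty\le2R^{-3}$ by (\ref{basic}). If no part is enabled, then $(\eta/4)\phi(z)\le\xi$ and so $\|h\|_\infty\le8R^{-2}$. Now apply Lemmas \ref{lem_red} and \ref{lem_supp}. \done

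\begin{lemma}[Single miss condition]
\label{lem_hide}
Suppose that $o\in\Delta\subseteq\{o\}\cup V$ and that $x$ is positive on $\Delta$. Suppose also that either (a) $C(\as)\subseteq T$, or (b) $f=S_a$ and $C(a)\subseteq N$ for some solution $a$. Then $\Nhat=N\setminus\{o\}$.
\end{lemma}

{\em Proof: } No pulse is enabled, because each $P_j$ meets $W$. By Lemmas \ref{lem_red}, \ref{lem_supp} and \ref{lem_det}, it is enough to show that $|x_o-h_o|\le1/4$.

If $x_o-h_o<-1/4$, the term $i=o$ of (\ref{dual}) exceeds $1/2$. Then $J(z)\ge J(0)+1/2-\eta RQ$, which is impossible.

Suppose that $x_o-h_o>1/4$. In case (a), increase $\mu$ by $1/4$. Since $\phi$ is a norm, $J$ changes by at most $(1-\eta/2-1)/4=-\eta/8$. In case (b), add $(1,\one_{N\cap V})/4$ to $(\lambda,u)$. This raises $\phi$ by at most $c/4$ and lowers $|x_o-h_o|$ by $1/4$. For $v\in\Delta\cap V$ we have $x_v-h_v\ge1-\zeta Q$, so $|x_v-h_v|$ drops by $\eta/4$. The rest of $N\cap V$ lies in $T$. So $J$ changes by at most $(c-1-\eta f)/4=-\eta/8$. Both cases contradict $J(z)\le\min J+\xi$. \done

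\begin{lemma}[Pulse miss condition]
\label{lem_pulse}
Suppose that $x$ agrees with $g_j$ on $\{o\}\cup W$, that $\Delta=P_j$, and that $C_j\subseteq T\subseteq V$. Then $\Nhat=N\setminus P_j$.
\end{lemma}

The proof uses (\ref{dual}) with a different $s$ and is given in Appendix~\ref{app_pulse}.

\subsection{Stability result for both algorithms}
\begin{theorem}[Stability is equivalent to disconnectedness]
\label{thm_main}
Let $A$ and $S_0$ be as in Sec.~\ref{construction}, let all thresholds be $1/2$, and let $0\le\eps\le1$. The following hold for both algorithms, for every noise sequence and every choice among the solutions of (\ref{modcs}).
\begin{enumerate}
\item {\em (at most one miss)} For every sequence that satisfies Signal Model~\ref{sm} and every $t\le\ell$, we have $N_t\setminus\{o\}\subseteq\Nhat_t\subseteq N_t$. In particular, the instance is $1$-stable if $\ell=\infty$.
\item {\em (total loss)} If $\ell<\infty$, every finite ramp sequence has a continuation with $\Nhat_t=\emptyset$ for all large $t$.
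\item {\em (random signals)} If $\ell<\infty$, then in the random ramp model, with probability one, $\Nhat_t=\emptyset$ for infinitely many $t$.
\item {\em (simple CS)} Every $x$ with at most $S_0/3$ nonzero entries is the unique minimizer of $\|\beta\|_1$ subject to $A\beta=Ax$.
\end{enumerate}
\end{theorem}

{\em Proof: } The first claim is proved by induction. We show that whenever $o$ is missed, the recent supports nearly contain $C(a)$ for a solution $a$ connected to $\as$. A support has room for only $k+1$ classes, so $a$ changes by at most one variable per step. For the second and third claims we lead the support along a path from $\as$ to $\af$, using Lemma~\ref{lem_hide}, and then into $W$, using Lemma~\ref{lem_pulse}. The last claim follows from Lemma~\ref{lem_loss} with $T=\emptyset$. Appendix~\ref{app_main} contains the full argument.

\subsection{Discussion}
The hold part shows how one miss acts as a memory. It is enabled only if $\Delta$ contains $o$ and $S_a$ other indices. The signal model supplies just $S_a$ new indices per frame, so $o$ must have been missed in the previous frame. A miss at $o$ therefore certifies a property of the whole history of the support since that miss began.

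The add-LS-del step does not remove the difficulty. The proof of Lemma~\ref{lem_supp} shows that with our matrix its deletion step is perfect: it removes every extra and nothing else. All of the damage comes from coefficients that (\ref{modcs}) never proposes for addition.

\begin{remark}
The matrix (\ref{defA}) has $n$ close to $m$, but this is not essential. Let $\eps=0$, fix $j\ge2$, and take a prime $b>4jm$ of polynomial size. DeVore's matrix \cite{devore} is $b^2\times b^{j+1}$ and has coherence at most $j/b$, so it has the null space property of order $2S_0$ \cite[Ch.~5]{book}. Append it to $A$ as a second diagonal block. Both algorithms decouple, and they make no error on the new block, where $|T\cup N|\le2S_0$. Theorem~\ref{thm_main} then holds, with the same proof, for a matrix with $n\le2m^{2/(j+1)}$.
\end{remark}

\section{Complexity of deciding stability}
\label{complexity}
\subsection{Complexity result for both algorithms}
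\begin{theorem}[Complexity of stability]
\label{thm_cx}
Fix $S_a\ge1$, $d\ge1$ and either algorithm.
\begin{enumerate}
\item {\em (upper bound)} Given an instance and $B$, deciding $B$-stability is in PSPACE.
\item {\em (one or more errors)} It is PSPACE-hard to distinguish $1$-stable instances from instances that are not $(S_0-1)$-stable. This holds for each fixed rational $\eps\in[0,1]$. It also holds if stability is required only with probability one in the random ramp model.
\item {\em (no errors)} For $\eps=0$, deciding $0$-stability is coNP-complete.
\end{enumerate}
In particular, deciding $B$-stability is PSPACE-complete for every bound $1\le B<S_0$.
\end{theorem}

{\em Proof: } The second claim follows from Theorem~\ref{thm_main} and Proposition~\ref{prop_gkmp}, since PSPACE is closed under complement. The other two are proved in Appendix~\ref{app_cx}.

Applying Theorem~\ref{thm_main} to the second family of formulas in Proposition~\ref{prop_gkmp} gives an unconditional statement. Here $S_0=\Theta(k)$, and $m$ is polynomial in $k$ because there are only $O(k^3)$ distinct clauses.

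\begin{corollary}[late failure]
\label{cor_late}
There are instances with arbitrarily large $S_0$ and $m\le S_0^{O(1)}$ for which both algorithms behave as follows. Up to time $2^{\Omega(S_0)}$, every sequence that satisfies Signal Model~\ref{sm} is tracked with no extras and at most one miss. In the random ramp model, with probability one, all $S_0$ coefficients are missed at some later time.
\end{corollary}

\subsection{Discussion}
Consider any condition on an instance that can be tested within the polynomial hierarchy. Restricted isometry bounds, null space properties and their Boolean combinations are examples. Suppose that the condition rules out total loss of the support. By Theorem~\ref{thm_cx}, it must reject some instances that never have more than one error, unless the hierarchy equals PSPACE and therefore collapses.

The same limit applies to the usual method of proof. The proofs in \cite{source,long,zhan} exhibit a simply described set of pairs $(x_t,\Nhat_t)$ that contains the initial pairs, is closed under one step, and has few errors. If such a set is given by a Boolean circuit and $\eps=0$, checking these three properties is in coNP, by the linear programming test in Appendix~\ref{app_cx}. So, unless $\mathrm{PSPACE}=\Sigma_2^p$, stable instances do not always have invariants of polynomial size.

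Corollary~\ref{cor_late} shows that tests over a short horizon cannot establish stability either, even if every sequence is tried. Its exponent is optimal up to a logarithmic factor. Indeed, at most $(2dm)^{S_0}(m+1)^B$ pairs $(x,\Nhat)$ have at most $B$ errors. So if a bound $B<S_0$ can be violated at all, it can be violated within $2^{O(S_0\log m)}$ steps.

\subsection{Limitations}
These are worst case results. Our matrices are large, their columns are not normalized, and the noise they tolerate is small relative to their entries. They do not meet the restricted isometry condition of \cite{source}, and we claim nothing about Gaussian or Fourier matrices. Our argument also does not cover LS-CS, in which the previous support estimate enters through an LS residual and not through (\ref{modcs}).

\section{Conclusions}
\label{concl}
For modified-CS, with or without add-LS-del, exact noise-free support recovery at all times is a one-step property and is coNP-complete. Once a single miss is tolerated, stability depends on entire histories of the support and is PSPACE-complete. This remains so however loosely the number of errors is bounded, short of the whole support. The corresponding question for LS-CS is open.

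\appendix
\subsection{Proofs of Lemmas \ref{lem_red} and \ref{lem_supp}}
\label{app_red}
{\em Lemma~\ref{lem_red}.} Every vector $x-\Psi z$ is feasible for (\ref{modcs}). Conversely, if $\beta$ is feasible, then $\|A(x-\beta)\|\le2$ and so $\|\bar A(x-\beta)\|\le2/\Lambda$. Taking $e':=\bar A^\dag\bar A(x-\beta)$, we get
\begin{equation}
\beta=x-\Psi z-e'\quad\text{for some $z$, with }\|e'\|_1\le2\Gamma/\Lambda=2D^{-3}.
\label{decomp}
\end{equation}
Let $\obj(\beta):=\|\beta_{T^c}\|_1-\|x_{K^c\setminus T}\|_1$, which differs from the objective by a constant. Compare $\obj(x-\Psi z)$ with $J(z)$, recalling that $\phi(z)$ is the $\ell_1$ norm of $\Psi z$ on the ballast. The contributions of an index $i$ agree unless $i$ is a ballast index in $T\cup N$. There are at most $2S_0$ such indices, and at each the difference is at most $2|(\Psi z)_i|\le2\phi(z)/D$. Thus
\begin{equation}
|\obj(x-\Psi z)-J(z)|\le4S_0\phi(z)/D\le R^{-12}J(z).
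\label{compare}
\end{equation}
By (\ref{decomp}) and (\ref{compare}), the objective has bounded sublevel sets on the closed feasible set, so a solution exists. Write any solution $\xhat$ as in (\ref{decomp}). Then
\[
(1-R^{-12})J(z)\le\obj(\xhat)+2D^{-3}\le(1+R^{-12})\min J+2D^{-3}.
\]
Since $\min J\le J(0)\le dS_0\le Q/2$, this gives $J(z)\le\min J+\xi$ and $\phi(z)\le Q$. The entrywise bounds follow from (\ref{decomp}), because the ballast entries of $\Psi z$ are at most $Q/D$ in magnitude. \done

{\em Lemma~\ref{lem_supp}.} By Lemma~\ref{lem_red} and (\ref{basic}), $|\xhat_i-x_i|\le\zeta Q+\xi<1/2$ on $V$ and on the ballast. Nonzero entries of $x$ have magnitude at least one, so both claims are immediate for modified-CS. For add-LS-del they follow once we show that $\Nhat=\Tadd\cap N$.

Let $\beta$ be the LS estimate, extended by zero outside $\Tadd$, and let $e:=x-\beta$. The ballast indices in $\Tadd$ are exactly those in $T\cup N$. So $e$ vanishes on the ballast outside $\Tadd$, and every group contains such an index. Also $N\setminus\Tadd\subseteq K$, and the core columns of $A$ are $\Lambda$ times distinct coordinate vectors. Comparing $\beta$ with the restriction of $x$ to $\Tadd$ gives $\|Ae+w\|\le\Lambda\|x\|+1$, and hence $\|Ae\|\le\Lambda R$.

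The last block of (\ref{defA}) now gives $\|\nabla e\|_\infty\le R/\Lambda$. Therefore $|e_i|\le DR/\Lambda<1/2$ on the ballast, and $\|\sigma(e)\|_\infty\le D^2R/\Lambda$. For $i\in\Tadd\cap K$, column $i$ of $A$ has one nonzero entry, so the normal equations force the residual $Ae+w$ to vanish in that row. Thus $|e_i|\le(\Gamma D^2R+1)/\Lambda<1/2$. We have shown that $|e_i|<1/2$ throughout $\Tadd$, so the deletion step keeps exactly $\Tadd\cap N$. \done

\subsection{Proof of Lemma \ref{lem_loss}}
\label{app_loss}
{\em Start.} We have $\loss_\strt\ge(1-\eta/2-\eta|V|)|\mu|-s_o\mu$ and $|\mu|\le2\phi_\strt$. This gives the first claim, and it gives $\loss_\strt\ge\phi_\strt/2$ if $s_o\mu\le0$. If $s_o\mu>0$, then $o\in\Delta$ and
\[
\loss_\strt\ge\eta\big(|C(\as)\cap Z|-f-\tfrac12\big)|\mu| .
\]
This is at least $\eta|\mu|/2$ when the part is not enabled.

{\em Hold.} Since $\|u\|_1\le|V||\lambda|+\viol$, we have $\loss_\hold\ge(c-\eta|V|)|\lambda|-s_o\lambda+\kappa\,\viol$. This gives the first claim, and it gives $\loss_\hold\ge\phi_\hold/2$ if $s_o\lambda\le0$.

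If $s_o\lambda>0$, then $o\in\Delta$. Negating both $s$ and $z$ if necessary, assume that $s_o=1$ and $\lambda>0$. Let $\bar u$ be obtained by clipping each entry of $u$ to $[0,\lambda]$. Then $\|u-\bar u\|_1$ is the contribution of the triples $(\{v\},0,1)$ to $\viol$. Summing over $\pi$ disjoint transversals in $Z$ gives $\bar u(Z)\ge\pi\lambda-\viol$. Therefore
\[
\langle s_V,u\rangle\le f\lambda-\bar u(Z)+\|u-\bar u\|_1\le(f-\pi)\lambda+2\,\viol,
\]
and so
\begin{equation}
\loss_\hold\ge\big(c-1-\eta(f-\pi)\big)|\lambda|+\kappa\,\viol .
\label{holdloss}
\end{equation}
If the part is not enabled, then $f-\pi\le S_a-1$ and the coefficient of $|\lambda|$ is at least $\eta/2$. As $c\le2$, we get $\loss_\hold\ge(\eta/4)\phi_\hold$.

{\em Pulse $j$.} The nonzero entries of $g_j$ are at least one, and $s$ vanishes on $P_j\setminus\Delta$. So if $P_j\not\subseteq\Delta$ or $s_o\nu_j\le0$, then $\nu_j\langle s,g_j\rangle\le(\|g_j\|_1-1)|\nu_j|$. In that case $\loss_{(j)}\ge(1-\rho Q-\zeta Q)|\nu_j|\ge|\nu_j|/2$. In the remaining case,
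\[
\loss_{(j)}\ge\big(\zeta(|C_j\cap Z|-f)-\rho Q\big)|\nu_j|,
\]
which is at least $\zeta|\nu_j|/2$ when the pulse is not enabled. Finally, $|\nu_j|\ge\phi_{(j)}/Q$ and $\zeta/(2Q)\ge R^{-3}$. \done

\subsection{Proof of Lemma \ref{lem_pulse}}
\label{app_pulse}
Taking $\nu_j=1$ and all other variables zero shows that $\min J\le\gamma_j$. Use (\ref{dual}) with $s_o=1-\rho|P_j|/d$, with $s=1$ on $P_j\setminus\{o\}$, and with $s=0$ elsewhere. Then $\langle s,x_K\rangle=\gamma_j$, and so
\begin{equation}
\sum_\omega\loss_\omega+(1-s_o)|x_o-h_o|\le\xi .
\label{pulsedual}
\end{equation}
Here $1-s_o\ge\rho/Q=100R^{-5}$. Since $s$ vanishes on $V$ and $c\ge1$, we have $\loss_\hold\ge(1-s_o)\phi_\hold$ and $\loss_\strt\ge(1-s_o-\eta/2)|\mu|$. For pulse $i$,
\[
\loss_{(i)}\ge\big(\|(g_i)_{P_i\setminus P_j}\|_1+\rho|P_j|-\rho|P_i|\big)|\nu_i| .
\]
The bracket is zero if $i=j$. It is at least $1-\rho Q$ if $P_i\not\subseteq P_j$, and at least $\rho$ if $P_i\subsetneq P_j$. Hence every part other than pulse $j$ has $\loss_\omega\ge R^{-5}\phi_\omega$.

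Let $\phi'$ be the total cost of those other parts. By (\ref{pulsedual}), $\phi'+|x_o-h_o|\le R^{-5}$. By (\ref{basic}), $x-h$ differs from $(1-\nu_j)g_j$ by at most $2\phi'$ at each index of $\{o\}\cup W$. At the index $o$ this gives $d|1-\nu_j|\le2R^{-5}$. It follows that $|x_i-h_i|\le4R^{-5}$ throughout $\{o\}\cup W$. This set is disjoint from $T$, so by Lemmas \ref{lem_red} and \ref{lem_supp} it is disjoint from $\Nhat$. On all other indices $\Nhat$ agrees with $N$. \done

\subsection{Proof of Theorem \ref{thm_main}}
\label{app_main}
{\em First claim.} Let $U_t:=N_{t-1}\cup N_t$. Call a solution $a$ a {\em witness at time $t$} if its distance from $\as$ is at most $t-1$ and $|C(a)\setminus U_t|\le S_a$. We prove by induction on $t\le\ell$ that $N_t\setminus\{o\}\subseteq\Nhat_t\subseteq N_t$, and that there is a witness at time $t$ whenever $o$ is missed at time $t$. This holds at $t=0$, since $\Nhat_0=N_0$.

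Let $1\le t\le\ell$ and assume the statement at $t-1$. Then $\Delta\subseteq\Aset_t\cup\{o\}$, so $f\le S_a$. Also $T\cup N_t\subseteq U_t$, so $V\setminus U_t\subseteq Z$.

We will use the following count. Let $a$ be a witness at $t-1$, and let $F$ be a set of literals whose classes together have at most $S_a$ indices outside $U_t$. The classes of $F\cup\lit(a)$ contain at most $|U_{t-1}\cup U_t|+2S_a\le S_0+4S_a<(k+2)L$ indices. Hence
\begin{equation}
|F\cup\lit(a)|\le k+1 .
\label{count}
\end{equation}

Suppose that pulse $j$ is enabled at time $t$. Then $P_j\setminus\{o\}\subseteq\Aset_t$, which forces $j=1$ and $\Aset_t=P_1\setminus\{o\}$. So $o\in\Delta\setminus\Aset_t$. This means that $o$ was missed at $t-1$, and there is a witness $a$ at $t-1$. Moreover $f=0$, so $C_1\cap Z=\emptyset$ and $C_1\subseteq U_t$. Apply (\ref{count}) with $F=\lit(\af)$. It shows that $a$ and $\af$ differ in at most one variable, so $\ell\le t-1$. This is a contradiction. Therefore no pulse is enabled, and by Lemma~\ref{lem_det} the only possible error at time $t$ is at $o$.

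Suppose that there is such an error. By Lemma~\ref{lem_det}, the start part or the hold part is enabled. In both cases $o\in\Delta\subseteq N_t$, so the error is a miss. If the start part is enabled, then $|C(\as)\setminus U_t|\le f\le S_a$ and $\as$ is a witness.

If the hold part is enabled, then $f=S_a$ and $\pi=0$. The first equality gives $\Aset_t\subseteq V$. So $o$ was missed at $t-1$, with some witness $a$. Let $F$ be the set of literals whose classes lie in $U_t$. Every clause has a literal in $F$, since otherwise $Z$ would contain a transversal of that clause. If $\lit(a)\subseteq F$, then $a$ is again a witness. If not, (\ref{count}) gives $|F|\le k$. The clauses $X\vee\bar X$ then force $F=\lit(a')$ for an assignment $a'$, and $a'$ satisfies every clause. By (\ref{count}) it is adjacent to $a$, so it is a witness at time $t$. This completes the induction.

{\em Second claim.} Let $Y\subseteq\{o\}\cup V$ have at most $(k+1)L+1$ elements, and suppose that $o$ is rising or constant if it belongs to $Y$. To {\em steer toward $Y$} means to repeat the following step at least once:
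\begin{itemize}
\item add $S_a$ indices of $V\setminus N_{t-1}$ with positive signs, giving priority to members of $Y$;
\item retire $S_a$ constant entries outside $Y$, giving priority to those outside $V$.
\end{itemize}
The step is always possible, because $|V|-S_0\ge S_a$ and there are $(k+1)L+2S_a\ge|Y|+S_a$ constant entries. Members of $Y$ are never retired, and those already falling are added again after they reach zero. So after finitely many steps all of $Y$ is constant and the support lies in $Y\cup V$. We stop at that point.

Starting from any finite ramp sequence, continue in four stages.

1) Steer toward $C(\as)$. At the end $o\notin N_t$, so $\Nhat_t=N_t$ by Lemma~\ref{lem_det}, whatever errors occurred earlier.

2) Add $o$ and $S_a-1$ indices of $V$ with positive signs, and retire entries outside $C(\as)$. By Lemma~\ref{lem_hide}(a), $\Nhat_t=N_t\setminus\{o\}$.

3) Take a path from $\as$ to $\af$. For each of its edges $(a,a')$ in turn, steer toward $\{o\}\cup C(a)\cup C(a')$. At every step $\Delta=\{o\}\cup\Aset_t$, $f=S_a$ and $C(a)\subseteq N_t$. So Lemma~\ref{lem_hide}(b) maintains $\Nhat_t=N_t\setminus\{o\}$. At the final time $\tau$, the entries in $\{o\}\cup C(\af)$ are constant and $\Nhat_\tau=N_\tau\setminus\{o\}\subseteq V$.

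4) Put all rising and constant entries other than $o$ in a queue. First comes $C(\af)$ in its fixed order, then the other constant entries, then the rising entries by decreasing magnitude. The queue has length $S_0-1-(d-1)S_a\ge dS_a$, and only its last $(d-1)S_a$ entries are rising. At each later step, retire the first $S_a$ entries of the queue. Add the next $S_a$ elements of $W$ in the cyclic order $1,2,\dots$, with positive signs, and append them to the queue.

At time $\tau+j$, the $i$th most recently added element of $W$ has the magnitude (\ref{pulse}) if $i\le S_0-1$, and the earlier ones have returned to zero. So $x_{\tau+j}$ agrees with $g_j$ on $\{o\}\cup W$. Also $C_j\subseteq N_{\tau+j}\cap V\subseteq N_{\tau+j-1}\cap V$. By induction on $j$ and Lemma~\ref{lem_pulse}, $\Nhat_{\tau+j}=N_{\tau+j}\cap V$. This set is empty for all $j\ge j_0$.

{\em Third claim.} The continuation above, up to time $\tau+j_0$, depends only on the current signal and on which of its entries are rising or falling. There are finitely many such states. Hence there are $t^*<\infty$ and $p^*>0$ such that, given any past, the random ramp model completes this continuation within the next $t^*$ steps with probability at least $p^*$. By the conditional Borel--Cantelli lemma this happens infinitely often with probability one.

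{\em Fourth claim.} Since $k\ge4$, we have $S_0/3\le kL/2$. By the null space property \cite[Ch.~4]{book}, it is enough to show that $\|e_S\|_1<\|e_{S^c}\|_1$ whenever $e=\Psi z\ne0$ and $|S|\le kL/2$. Take $T=\emptyset$. Let $x$ have support $S\cap K$, with entries $\pm1$ chosen so that $x_ie_i=|e_i|$ there.

We check that no part is enabled. This is clear if $o\notin S$, so let $o\in S$. Then $f<kL/2$.
\begin{itemize}
\item For the start part, $|C(\as)\cap Z|\ge kL-f>f$.
\item For the hold part, $V$ splits into $kL$ transversals of the clauses $X\vee\bar X$, so $\pi\ge kL-f>f$.
\item If $P_j\subseteq S$, then $2f\le kL-2|P_j|$, while $|C_j|\ge kL+1-|P_j|$. So $|C_j\cap Z|\ge|C_j|-f>f$.
\end{itemize}
Lemma~\ref{lem_loss} now gives $\|e_{S\cap K}\|_1-\|e_{K\setminus S}\|_1\le\langle s,h\rangle\le(1-\eta/4)\phi(z)$. On the ballast, $e$ has $\ell_1$ norm $\phi(z)$ and entries of magnitude at most $\phi(z)/D$. Therefore
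\[
\|e_{S^c}\|_1-\|e_S\|_1\ge(\eta/4-2|S|/D)\,\phi(z)>0 .
\]
This finishes the proof. \done

\subsection{Proof of Theorem \ref{thm_cx}}
\label{app_cx}
{\em First claim.} A pair $(x_t,\Nhat_t)$ has a description of polynomial length, and it is easy to test whether $x_{t-1},x_t$ are consecutive in Signal Model~\ref{sm}. Given $x_t$, $T$ and a set $I$, consider the statement that, for some allowed noise, some solution of (\ref{modcs}) exceeds the threshold in magnitude exactly on $I$. It says that there exist $w,\beta$ satisfying certain polynomial inequalities such that no feasible $\beta'$ has a smaller objective. With auxiliary variables for the absolute values, this is a sentence over the reals with two quantifier blocks. Sentences with a fixed number of blocks can be decided in polynomial space \cite{renegar}. For add-LS-del, the set $T\cup I$ determines the rational matrix $A_{\Tadd}^\dag$, so the outcome of the deletion step can be included in the same sentence.

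Thus the failure of $B$-stability can be verified in polynomial space by guessing a run one step at a time. By Savitch's theorem \cite{savitch}, the problem is in PSPACE.

{\em Third claim: membership.} Let $\eps=0$. Given $x_t$, $T$, $I$ and a sign for each element of $I$, linear programming decides in polynomial time whether some solution of (\ref{modcs}) exceeds the threshold exactly on $I$, with those signs. The LS step is rational linear algebra. So a single step of either algorithm has a certificate that can be checked in polynomial time. If the first error occurs at time $t$, then $\Nhat_{t-1}=N_{t-1}$, and $x_{t-1}$ is itself an allowed initial vector. One step therefore certifies the failure of $0$-stability, and the problem is in coNP.

{\em Third claim: hardness.} We reduce from the unsatisfiability of a 3-CNF formula in $k\ge4$ variables. Repeat the construction of Sec.~\ref{construction} with only the hold part, and with
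\[
S_0:=kL+2dS_a,\qquad c:=1+\eta(S_a-\tfrac32).
\]
The bounds (\ref{basic}), Lemmas \ref{lem_red} and \ref{lem_supp}, and the estimates for the hold part up to and including (\ref{holdloss}) remain valid. Of $c$ they use only that $1-\eta\le c\le2$.

Suppose that the formula is unsatisfiable and $T=N_{t-1}$. Then $|T\cup N_t|=S_0+S_a<(k+1)L$, so $T\cup N_t$ contains at most $k$ whole classes. Their literals cannot meet every clause, since they would then form a solution. Hence $\pi\ge1$. If $o\in\Delta$, then $f\le S_a-1$, and the coefficient of $|\lambda|$ in (\ref{holdloss}) is at least $\eta/2$. So $\loss_\hold\ge(\eta/4)\phi_\hold$ in all cases, and $\Nhat_t=N_t$ as in Lemma~\ref{lem_det}. By induction the instance is $0$-stable.

Suppose instead that $a$ is a solution. Choose $x_0$ supported in $V$, with the entries of $C(a)$ constant. At $t=1$, retire $S_a$ constant entries outside $C(a)$, and add $o$ and $S_a-1$ indices of $V$ with positive signs. Then $f=S_a-1$ and $c-1-\eta f=-\eta/2$. The proof of Lemma~\ref{lem_hide}(b) applies unchanged and shows that $o$ is missed. So the instance is not $0$-stable. \done

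\end{document}
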